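\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\XTC}{\texttt{XTC}}
\newcommand{\EETC}{\texttt{E2TC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Linear Bandits on Ellipsoids:\\ Minimax Optimality from Wald's Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Hadiji and Combes on stochastic linear bandits over an ellipsoid: an efficient algorithm, told nothing about the parameter $\theta$, attains the optimal regret $O(\min(d\sigma\sqrt T+d\|\theta\|_A,\,T\|\theta\|_A))$.
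Here $d$ is the dimension, $T$ the horizon, $\sigma$ the noise level and $A$ the matrix of the ellipsoid.
Our algorithm adds up noisy copies of the parameter until the sum leaves a fixed ball, and then commits to the direction of the sum.
Wald's two identities bound its regret by $4\sqrt2\,d\sigma\sqrt T+4d\|\theta\|_A$.
The argument needs no concentration inequality and no estimate of $\|\theta\|_A$.
It holds for any center and for noise with only a finite variance.
We also prove the matching local lower bound, with better constants, from a one-line estimate of a posterior mean.
An appendix gives a short proof of the original regret bound for the original algorithm.
\end{abstract}

\section{Introduction}

\subsection{Model}

We study the problem of \citet{zhc}. A learner knows a horizon $T\ge1$, a noise level $\sigma$ and an action set
\[
  \mathcal X=\{x\in\R^d:\|x-c\|_{A^{-1}}\le1\},
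\]
where $A$ is positive definite and $\|v\|_M=\sqrt{v^\top Mv}$.
In round $t$ it picks $x_t\in\mathcal X$ and receives $y_t=x_t^\top\theta+z_t$, for an unknown and arbitrary $\theta\in\R^d$.
Its regret is
\[
  R_T(\theta)=\E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta-x_t^\top\theta\Big).
\]
Let $\cF_t$ be generated by the first $t$ rounds and the learner's internal randomness. We assume that
\begin{equation}\label{eq:noise}
  \E[z_t\mid\cF_{t-1}]=0,\qquad \E[z_t^2\mid\cF_{t-1}]\le\sigma^2 .
\end{equation}
This covers the independent $\sigma^2$-subgaussian noise of \citet{zhc}.
The symbols $O$ and $\Omega$ hide universal constants only, $\|\cdot\|$ is the Euclidean norm, and $(e_j)$ is the standard basis.

Throughout, we write
\[
  x=c+A^{1/2}w,\qquad \phi=A^{1/2}\theta,\qquad B=\|\phi\|=\|\theta\|_A,\qquad u=\phi/B,
\]
so that $w$ ranges over the unit ball. The regret vanishes when $B=0$, so we assume $B>0$.
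One round of playing $w$ costs
\begin{equation}\label{eq:gap}
  \Delta(w)=B-\phi^\top w=\frac B2\big(\|w-u\|^2+1-\|w\|^2\big)\in[0,2B].
\end{equation}

\subsection{Our contribution}

The main result of \citet{zhc} is an efficient algorithm with regret
\begin{equation}\label{eq:rate}
  O\big(\min(d\sigma\sqrt T+dB,\ BT)\big)\quad\text{for every }\theta,
\end{equation}
together with a matching lower bound.
For $c=0$, their Theorem~3.1 (we use the arXiv numbering) bounds the regret of their algorithm \EETC{} by
\begin{equation}\label{eq:original}
  6d\sigma\sqrt T+\frac{984\,\sigma^2d^2}{B}\,\overline{\log}\Big(\frac{TB^2}{\sigma^2d^2}\Big)+290\,dB
  +2TB\,e^{\min(0,\;2d/3-2\sqrt TB/(9\sigma))},
\end{equation}
where $\overline{\log}(x)=1+\log\max(x,1)$.
Their Theorem~3.2 treats $c\ne0$ by a reduction, and gives $7d\sigma\sqrt T+392\,dB$ plus two similar positive terms.

We show that a simpler algorithm, \XTC{} (\texttt{Exit-Then-Commit}), satisfies
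\[
  R_T(\theta)\le4\sqrt2\,d\sigma\sqrt T+4dB
\]
for every center, at no greater computational cost. As $4\sqrt2<6$, this improves on both bounds for all values of the parameters.

The difficulty in \eqref{eq:rate} is that each axis should be explored about $\sigma\sqrt T/B$ times, while $B$ is unknown.
\EETC{} therefore begins by estimating $B$, and much of its analysis concerns the ways in which this estimate can fail.
We use instead the fact that a random walk with drift $\phi$ leaves a ball of radius $\sigma\sqrt T$ within about $\sigma\sqrt T/B$ steps.
At that moment its length is \emph{surely} larger than the radius, so the error in its direction is controlled by a second moment.
There is no failure event to analyze.

We also give a shorter proof of the lower bound (Section~\ref{sec:lower}).
Finally, Appendix~\ref{app:e2tc} proves \eqref{eq:original} for \EETC{} itself, with smaller constants and without the last term. The rest of the paper does not depend on that appendix.

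\subsection{Locally asymptotic minimax optimality}

As in \citet{zhc}, who adapt a notion of \citet{hajek}, we compare algorithms near each parameter.
Call $\mathcal A$ locally asymptotically minimax optimal if, for every $\theta$ and every competitor $\mathcal A'$, there are parameters $\theta'_T\to\theta$ such that $R_T^{\mathcal A'}(\theta'_T)=\Omega(R_T^{\mathcal A}(\theta))$ for all large $T$.
The competitor is run with Gaussian noise of variance $\sigma^2>0$.

\subsection{Related Work}

\textbf{Different settings.}
Two recent papers obtain regret without logarithmic factors on general action sets in the unit ball, for subgaussian noise and $\|\theta\|\le1$.
\citet{wang} proves the bound $288\,d\sqrt T$ for phased elimination when $\sigma=1$, using optimal designs, uniform concentration and a schedule of confidence levels.
\citet{gopalan} proves $O((1+\sigma)d\sqrt T)$ for sampling algorithms, using Gaussian comparison.
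These theorems allow more action sets than ours.
They do not give \eqref{eq:rate}, in which no bound on the norm is known and the norm does not multiply $\sqrt T$.

\textbf{Regret upper bounds.}
The guarantees for optimistic algorithms \citep{abbasi,gales} carry logarithmic factors.
Exploring along the axes, and using curvature to make the commit error quadratic, are ideas of \citet{rt}.
To these \citet{zhc} add a doubling warm-up, analyzed with chi-squared tail bounds, and a differencing of rewards that removes the center. We use a symmetric form of that differencing.
The closest exploration rule to ours in linear bandits is that of \citet{ezer}, for a model with parameter noise.
They halve a guess of the norm until the estimated norm exceeds it, in phases whose length is inversely proportional to the guess.
Their analysis uses medians of means and loses logarithmic factors.

\textbf{Regret lower bounds.}
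The rate $d\sqrt T$ on the ball is due to \citet{rt}, who weigh the exploration of each direction against the estimation error in that direction.
Hypercube arguments appear in \citet{shamir}, \citet[Theorem~24.2]{ls} and \citet{cutkosky}.
We keep the hypercube on a sphere introduced by \citet{zhc}.
We replace their stopping times, Pinsker's inequality and case analysis by a direct form of the exploration--estimation trade-off.

\textbf{Related problems.}
Stopping a sum at a fixed boundary, and the identities we use to analyze it, go back to \citet{wald}.
For $d=1$ our rule samples two arms in pairs until their cumulative difference is large.
This is the design studied by \citet{vogel} and \citet{colton}; see also \citet{gkl}.
What we add is that its vector form, with the commit error normalized by the length of the stopped sum, yields \eqref{eq:rate} from second moments alone.

\section{Regret lower bound}\label{sec:lower}

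Set $k=d-2$, or $k=d-1$ if $c=0$.
Theorem~2.1 of \citet{zhc}, whose ambient dimension is our $k+2$, is the statement below with $4B^2$, $1/16$ and $1/4$ in place of $2B^2$, $1/4$ and $1/2$.
The proof hides $k$ random signs in the parameter. It shows that learning a sign costs at least as much as it earns.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and let the noise be i.i.d.\ $\cN(0,\sigma^2)$ with $\sigma>0$.
For every algorithm and every $\theta$ with $\|\theta\|_A=B>0$, there is a $\theta'$ with $\|\theta'\|_A=B$ such that
\[
  \|\theta'-\theta\|_A^2\le\min\Big(\frac{\sigma kB}{\sqrt T},\,2B^2\Big)
  \qquad\text{and}\qquad
  R_T(\theta')\ge\min\Big(\frac{\sigma k\sqrt T}{4},\,\frac{BT}{2}\Big).
\]
\end{theorem}

\begin{proof}
Choose orthonormal vectors $f_1,\dots,f_k$ orthogonal to $u$ and to $A^{-1/2}c$.
Define $a>0$ by $a^2=\min\big(\sigma/(2B\sqrt T),\,1/k\big)$, and for $\xi\in\{-1,1\}^k$ let
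\[
  \theta(\xi)=BA^{-1/2}\Big(\sqrt{1-ka^2}\;u+a\sum_{i=1}^k\xi_if_i\Big).
\]
Then $\|\theta(\xi)\|_A=B$ and $\|\theta(\xi)-\theta\|_A^2=2B^2(1-\sqrt{1-ka^2})\le2B^2ka^2$, which is the required distance.
Draw $\xi$ uniformly and run the algorithm on $\theta(\xi)$. By \eqref{eq:gap},
\begin{equation}\label{eq:coordinates}
  \E\,R_T(\theta(\xi))\ge\frac B2\sum_{i=1}^k\E\sum_{t=1}^T(f_i^\top w_t-a\xi_i)^2 .
\end{equation}

Fix $i$, and put $v_t=f_i^\top w_t$ and $V=\E\sum_{t\le T}v_t^2$.
Since $f_i\perp A^{-1/2}c$, we have $y_t=\mu_t+Ba\xi_iv_t+z_t$, where $\mu_t$ is a function of $x_t$ and the other signs.
Let $\cH$ be generated by the other signs and all actions and rewards.
By Bayes' formula, the conditional probability of $\xi_i=\pm1$ given $\cH$ is proportional to $e^{\pm L}$, where
\[
  L=\frac{Ba}{\sigma^2}\sum_{t=1}^Tv_t(y_t-\mu_t).
\]
Thus $m:=\E[\xi_i\mid\cH]=\tanh L$. Using $\tanh^2L\le L\tanh L$ and $\E[\xi_iv_tz_t]=0$, we get
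\[
  \E[m^2]\le\E[mL]=\E[\xi_iL]=\frac{B^2a^2}{\sigma^2}\,V .
\]
The Cauchy--Schwarz inequality and the choice of $a$ now give
\[
  2a\,\E\sum_{t=1}^T\xi_iv_t=2a\,\E\sum_{t=1}^Tmv_t
  \le2a\sqrt{T\,\E[m^2]\,V}\le\frac{2a^2B\sqrt T}{\sigma}\,V\le V .
\]
Expanding the square, we find $\E\sum_t(v_t-a\xi_i)^2\ge Ta^2$.
By \eqref{eq:coordinates}, some $\xi$ has $R_T(\theta(\xi))\ge BkTa^2/2$, as claimed.
\end{proof}

The term $dB$ is necessary too, even without noise.
The next statement, proved in Appendix~\ref{app:lower}, strengthens Proposition~2.1 of \citet{zhc}.

\begin{proposition}\label{prop:lower}
Let the noise be i.i.d.\ $\cN(0,\sigma^2)$ with $\sigma\ge0$.
For every algorithm and every $B>0$, some $\theta$ with $\|\theta\|_A=B$ has $R_T(\theta)\ge B\min(d,T)/3$.
\end{proposition}

\section{The \XTC{} algorithm}\label{sec:alg}

\subsection{Algorithm description}

Algorithm~\ref{alg:xtc} has two phases. It halts after round $T$, whichever phase it is in.

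\textbf{Phase 1} (exploration).
A \emph{sweep} plays the $2d$ actions $c\pm A^{1/2}e_j$.
The half-differences of their rewards form an unbiased observation of $\phi$, which is added to a running sum $S$.
Sweeps are repeated until $\|S\|$ exceeds $h=\sigma\sqrt{T/2}$.

\textbf{Phase 2} (commit).
All remaining rounds play $w=S/\|S\|$.

\begin{algorithm}[ht]
\caption{\XTC{} (\texttt{Exit-Then-Commit})}\label{alg:xtc}
\KwIn{$A$, $c$, $\sigma$, $T$.}
$S\leftarrow0\in\R^d$ and $h\leftarrow\sigma\sqrt{T/2}$\;
\While{$\|S\|\le h$}{
  \For{$j=1$ \KwTo $d$}{
    Play $c+A^{1/2}e_j$, then $c-A^{1/2}e_j$, and call the rewards $y^+$ and $y^-$\;
    $S\leftarrow S+\frac12(y^+-y^-)\,e_j$\;
  }
}
Play $c+A^{1/2}S/\|S\|$ in every remaining round\;
\end{algorithm}

\begin{remark}[Computational complexity]
After $A$ has been factored, each round takes $O(d)$ operations, and the commit action takes one matrix--vector product.
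The total is $O(dT+d^3)$ time and $O(d^2)$ memory.
Any $Q$ with $QQ^\top=A$, such as the Cholesky factor, can replace $A^{1/2}$; the analysis then uses $\phi=Q^\top\theta$.
\end{remark}

\subsection{Regret upper bound}

If $\sigma=0$, the first sweep reveals $\phi$ and the regret is at most $2dB$. Assume from now on that $\sigma>0$.

\paragraph{The stopped walk.}
Let $N=\lceil T/(2d)\rceil\le T$ and set $z_t=0$ for $t>T$. For $n\le N$ define $Z_n,M_n,S_n\in\R^d$ by
\[
  Z_{n,j}=\tfrac12\big(z_{2d(n-1)+2j-1}-z_{2d(n-1)+2j}\big),\qquad
  M_n=Z_1+\dots+Z_n,\qquad S_n=n\phi+M_n,
\]
with $S_0=0$. Let $\tau$ be the first $n\le N$ with $\|S_n\|>h$, or $N$ if there is none.
The algorithm plays $\tau$ sweeps, the last of which may be cut short by the horizon.
If any rounds remain, then $\|S_\tau\|>h$ and it plays $w=S_\tau/\|S_\tau\|$.

Martingale differences are uncorrelated. So by \eqref{eq:noise}, given $\cF_{2d(n-1)}$, the vector $Z_n$ is centered and has a diagonal covariance matrix with entries at most $\sigma^2/2$.
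The event $\{\tau\ge n\}$ belongs to $\cF_{2d(n-1)}$.
Hence the terms of $M_\tau=\sum_{n\le N}\mathbf 1\{\tau\ge n\}Z_n$ are centered and orthogonal, which gives Wald's identities in the form
\begin{equation}\label{eq:wald}
  \E[M_\tau]=0,\qquad \E\|M_\tau\|^2\le\frac{d\sigma^2}{2}\,\E[\tau].
\end{equation}

\paragraph{Regret of the two phases.}
For nonzero $p,q\in\R^d$, the triangle inequality gives the classical bound \citep{ms}
\begin{equation}\label{eq:normalize}
  \left\|\frac p{\|p\|}-\frac q{\|q\|}\right\|
  =\left\|\frac{p-q}{\|p\|}+\frac{\|q\|-\|p\|}{\|p\|}\,\frac q{\|q\|}\right\|
  \le\frac{2\|p-q\|}{\|p\|}.
\end{equation}
One usually takes $p$ to be the parameter. We take it to be the stopped sum, whose length the algorithm controls.

\begin{lemma}\label{lem:phases}
Each phase has expected regret at most $2dB\,\E[\tau]$.
\end{lemma}

\begin{proof}
Since $\Delta\ge0$ and $\Delta(e_j)+\Delta(-e_j)=2B$, a sweep costs at most $2dB$. This settles phase~1.
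If phase~2 takes place, then \eqref{eq:normalize} with $p=S_\tau$ and $q=\tau\phi$ gives $\|w-u\|\le2\|M_\tau\|/h$.
As $\|w\|=1$, \eqref{eq:gap} gives $\Delta(w)\le2B\|M_\tau\|^2/h^2$.
By \eqref{eq:wald}, the expected cost of phase~2 is at most
\[
  T\cdot\frac{2B}{h^2}\cdot\frac{d\sigma^2}{2}\,\E[\tau]=2dB\,\E[\tau].\qedhere
\]
\end{proof}

\paragraph{Length of phase 1.}
It remains to bound $\E[\tau]$, which we do by projecting the walk on its drift.

\begin{lemma}\label{lem:length}
We have $B\,\E[\tau]\le2h+B$.
\end{lemma}

\begin{proof}
We have $S_\tau=S_{\tau-1}+\phi+Z_\tau$ and $\|S_{\tau-1}\|\le h$. So by \eqref{eq:wald},
\[
  B\,\E[\tau]=\E[u^\top S_\tau]\le h+B+\E[u^\top Z_\tau].
\]
The last term is at most $h$, because
\[
  \E\big[(u^\top Z_\tau)^2\big]\le\sum_{n=1}^N\E\big[(u^\top Z_n)^2\big]\le\frac{N\sigma^2}{2}\le h^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
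For every ellipsoid, every $\theta\in\R^d$, every $T\ge1$ and all noise satisfying \eqref{eq:noise}, \XTC{} has regret
\[
  R_T(\theta)\le\min\Big(4\sqrt2\,d\sigma\sqrt T+4d\|\theta\|_A,\ \ 2T\|\theta\|_A\Big).
\]
\end{theorem}

\begin{proof}
The two lemmas give $R_T(\theta)\le4dB\,\E[\tau]\le8dh+4dB$. The second bound follows from $\Delta\le2B$.
\end{proof}

\begin{corollary}
Let $d\ge3$, or let $d\ge2$ and $c=0$.
Up to a universal factor, \XTC{} is minimax optimal on every set $\{\theta:\|\theta\|_A=B\}$.
It is also locally asymptotically minimax optimal.
\end{corollary}

\begin{proof}
Here $k\ge d/3$. Let $R$ be the worst regret of any given algorithm on this set, under Gaussian noise.
Theorem~\ref{thm:lower} and Proposition~\ref{prop:lower} give
\[
  \min(d\sigma\sqrt T+dB,\,BT)\le\min(d\sigma\sqrt T,\,BT)+B\min(d,T)\le12R+3R .
\]
The regret of \XTC{} is at most six times the left side.
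Next fix $\theta\neq0$ and $\sigma>0$, and let $T$ be large.
Then \XTC{} has regret at most $6d\sigma\sqrt T$ at $\theta$.
By Theorem~\ref{thm:lower}, any competitor has regret at least $d\sigma\sqrt T/12$ at parameters tending to $\theta$.
\end{proof}

\subsection{Non-centered Action Sets}

The quantity $c^\top\theta$ cancels both in $y^+-y^-$ and in the regret, so nothing above required $c=0$.
Theorem~\ref{thm:upper} therefore delivers the guarantee of Theorem~3.2 of \citet{zhc}, with \XTC{} in the place of \EETC{} and its reduction.

\section{Conclusion}

On an ellipsoid, the optimal regret follows from one stopping rule and the first two moments of a stopped sum.
The same proof shows that noise of finite variance has the same minimax rate as Gaussian noise.
The constants in front of $d\sigma\sqrt T$ in Theorems~\ref{thm:lower} and~\ref{thm:upper} still differ, and we have not tried to find the sharp one.

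\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Colton(1963)]{colton}
T.~Colton. A model for selecting one of two medical treatments.
\emph{J. Amer. Statist. Assoc.}, 58:388--400, 1963.

\bibitem[Cutkosky et al.(2022)]{cutkosky}
A.~Cutkosky, C.~Dann, A.~Das and Q.~Zhang.
Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.

\bibitem[Ezer et al.(2026)]{ezer}
D.~Ezer, A.~Peled-Cohen and Y.~Mansour.
Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

\bibitem[Gales et al.(2022)]{gales}
S.~B. Gales, S.~Sethuraman and K.-S. Jun. Norm-agnostic linear bandits. In \emph{AISTATS}, 2022.

\bibitem[Garivier et al.(2016)]{gkl}
A.~Garivier, E.~Kaufmann and T.~Lattimore. On explore-then-commit strategies. In \emph{NeurIPS}, 2016.

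\bibitem[Gopalan(2026)]{gopalan}
A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret.
arXiv:2612.40460, 2026.

\bibitem[H\'ajek(1972)]{hajek}
J.~H\'ajek. Local asymptotic minimax and admissibility in estimation.
In \emph{Proc. Sixth Berkeley Symposium}, volume~1, 1972.

\bibitem[Hsu et al.(2012)]{hkz}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Massera and Sch\"affer(1958)]{ms}
J.~L. Massera and J.~J. Sch\"affer. Linear differential equations and functional analysis, I.
\emph{Ann. of Math.}, 67:517--573, 1958.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rt}
P.~Rusmevichientong and J.~N. Tsitsiklis. Linearly parameterized bandits.
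\emph{Math. Oper. Res.}, 35(2):395--411, 2010.

\bibitem[Shamir(2015)]{shamir}
O.~Shamir. On the complexity of bandit linear optimization. In \emph{COLT}, 2015.

\bibitem[Vogel(1960)]{vogel}
W.~Vogel. A sequential design for the two armed bandit.
\emph{Ann. Math. Statist.}, 31(2):430--443, 1960.

\bibitem[Wald(1947)]{wald}
A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.

\bibitem[Wang(2026)]{wang}
K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

\bibitem[Zhang et al.(2025)]{zhc}
R.~Zhang, H.~Hadiji and R.~Combes. Linear bandits on ellipsoids: Minimax optimal algorithms.
In \emph{COLT}, PMLR 291:6016--6040, 2025. arXiv:2502.17175.

\end{thebibliography}

\appendix

\section{The regret bound for \EETC{} itself}\label{app:e2tc}

Here $c=0$, and the noise variables $(z_t)_{t\ge1}$ are independent and $\sigma^2$-subgaussian with $\sigma>0$.
We first recall \EETC{}, with its parameter $\alpha=3$, in our coordinates.
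A \emph{pass} plays $w=e_1,\dots,e_d$ and returns $\phi$ plus noise. The least-squares estimate of $\phi$ from several passes is their average.

Block $i\ge1$ of the warm-up has $2^{i-1}$ passes, hence $n_i=d2^{i-1}$ rounds, and has average $\hat\phi_i$. Set
\[
  \delta_i=\min(dn_i/T,1),\qquad \ell_i=\log(1/\delta_i),\qquad
  U_i^2=\frac{\sigma^2d}{n_i}\big(d+2\sqrt{d\ell_i}+2\ell_i\big).
\]
The warm-up ends at the first $i$ with $\|\hat\phi_i\|>3U_i$, and outputs $\hat B=\|\hat\phi_i\|$.
The algorithm then makes $K=\lceil\sigma\sqrt T/\hat B\rceil$ new passes and commits to the direction of their average $\hat\phi$.\footnote{This is the exploration length used in the proof of \citet{zhc}. Their pseudocode places $\sigma$ outside the ceiling, which need not give an integer.}

\begin{theorem}
Let $\Lambda=\overline{\log}\big(TB^2/(\sigma^2d^2)\big)$. The regret of \EETC{} satisfies
\[
  R_T(\theta)\le6d\sigma\sqrt T+\frac{960\,\sigma^2d^2}{B}\,\Lambda+10\,dB .
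\]
In particular, it is at most \eqref{eq:original}.
\end{theorem}

\begin{proof}
Like \citet{zhc}, we split on the success of the warm-up.
For the analysis, let the algorithm run past round $T$, and define every $\hat\phi_i$ as if the warm-up never stopped.

\emph{Deviations.}
The vector $\zeta=\sqrt{n_i/d}\,(\hat\phi_i-\phi)/\sigma$ satisfies $\E e^{v^\top\zeta}\le e^{\|v\|^2/2}$ for all $v$.
Introducing an independent $G\sim\cN(0,I_d)$, as in \citet{hkz}, we get
\[
  \E e^{\|\zeta\|^2/3}=\E e^{\sqrt{2/3}\,G^\top\zeta}\le\E e^{\|G\|^2/3}=3^{d/2}.
\]
Since $(\sqrt3/e)^d\le(2/3)^d\le1/d$, Markov's inequality gives
\begin{equation}\label{eq:deviation}
  \P\big[\|\hat\phi_i-\phi\|>\sqrt3\,U_i\big]\le3^{d/2}e^{-d-2\ell_i}\le\delta_i/d\le n_i/T .
\end{equation}

\emph{Warm-up.}
Let $j$ be the first index with $n_j\ge\bar n:=60\,\sigma^2d^2\Lambda/B^2$.
Then $n_j\le2\bar n+d$. Also $1+\ell_j\le\Lambda$, because $n_j\ge\sigma^2d^2/B^2$.
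From $2\sqrt{d\ell_j}\le\frac32d+\frac23\ell_j$ we obtain
\[
  U_j^2\le\frac83\cdot\frac{\sigma^2d^2\Lambda}{\bar n}=\frac{B^2}{22.5}<\frac{B^2}{(3+\sqrt3)^2}.
\]
Suppose that none of the deviations in \eqref{eq:deviation} occurs for $i\le j$.
Then $\|\hat\phi_j\|\ge B-\sqrt3\,U_j>3U_j$, so the warm-up ends at some $i\le j$, and $|\hat B-B|\le\sqrt3\,U_i\le\hat B/\sqrt3$.
Hence the event
\[
  \cG=\big\{\text{the warm-up ends by block $j$, and }|B/\hat B-1|\le1/\sqrt3\big\}
\]
fails with probability at most $\sum_{i\le j}n_i/T\le2n_j/T$.
Its failure contributes at most $2BT\cdot2n_j/T=4Bn_j$ to the regret.
On $\cG$, the warm-up lasts at most $2n_j$ rounds and so costs at most $4Bn_j$.

\emph{Exploration and commit.}
Condition on the warm-up, which determines $\cG$ and $K$.
By \eqref{eq:gap} and by \eqref{eq:normalize} with $p=\phi$, a commit round costs at most $2\|\hat\phi-\phi\|^2/B$.
If $\hat\phi=0$, this bound holds for any action.
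Its conditional mean is at most $2d\sigma^2/(KB)$.
The last two phases therefore have conditional expected cost at most
\[
  2dBK+\frac{2Td\sigma^2}{KB}\le2dB+2d\sigma\sqrt T\Big(\frac B{\hat B}+\frac{\hat B}B\Big).
\]
On $\cG$ the ratio $r=B/\hat B$ lies in $[2/5,5/2]$, so $r+1/r\le3$.
Altogether $R_T(\theta)\le6d\sigma\sqrt T+2dB+8Bn_j$, and $n_j\le2\bar n+d$ finishes the proof.
\end{proof}

\section{Proof details for Section~\ref{sec:lower}}\label{app:lower}

We follow the Gram--Schmidt argument of \citet{zhc}, but draw the parameter from a sphere rather than from a Gaussian law. This removes the need to truncate its norm.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\theta=BA^{-1/2}u$ with $u$ uniform on the unit sphere, so that $y_t=Bu^\top A^{-1/2}x_t+z_t$.
Condition on the noise and on the learner's internal randomness, both independent of $u$.
Put $n=\min(d,T)$.
Gram--Schmidt gives orthonormal $g_1,\dots,g_n$ with $A^{-1/2}x_t\in\operatorname{Span}(g_1,\dots,g_t)$.
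When an action adds no new direction, we use in its place the first standard basis vector that does.
With $b_t=g_t^\top u$, both $x_{t+1}$ and $g_{t+1}$ are functions of $b_1,\dots,b_t$.

A uniform point on a sphere, conditioned on one coordinate, is uniform on the corresponding slice.
By induction on $t<n$, given $b_1,\dots,b_t$, the residual $r_t=u-\sum_{s\le t}b_sg_s$ is therefore uniform on a sphere centered at $0$ in $\{g_1,\dots,g_t\}^\perp$.
It has conditional mean zero, and $b_{t+1}^2$ has conditional mean $\|r_t\|^2/(d-t)$.
Since $\|r_{t+1}\|^2=\|r_t\|^2-b_{t+1}^2$, it follows that $\E\|r_t\|^2=1-t/d$. Hence
\[
  \E[u^\top w_{t+1}]=\E[(u-r_t)^\top w_{t+1}]\le\E\sqrt{1-\|r_t\|^2}\le\sqrt{t/d}\le\sqrt{t/n}.
\]
The regret averaged over $u$ is thus at least
\[
  B\sum_{t=0}^{n-1}\big(1-\sqrt{t/n}\big)\ge Bn\int_0^1(1-\sqrt s)\,ds=\frac{Bn}{3},
\]
and some $u$ has regret at least this average.
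\end{proof}

\end{document}
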